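# Sharp regret for prediction with expert advice under log-concave and stable noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction with expert advice when the losses of $m$ experts over $n$ rounds are seen only through additive noise. For symmetric log-concave noise of variance $\sigma^2$, Bhatt and Kostina placed the minimax regret between the orders $\sqrt{(1+\sigma)n\log m}$ and $\sqrt{(1+\sigma^2)n\log m}$. We close this gap for every such density $f$. Up to universal constants, the regret is $\min\{n,\sqrt{n\log m}/h_f\}$ for all $n$ and $m$, where $h_f$ is the Hellinger distance between $f$ and its unit translate. Without symmetry this formula is false. We also obtain the exact leading constants for Gaussian and uniform noise, and tight rates for all symmetric stable laws. For Cauchy noise the rate is $\sqrt{n\log m\,\log\log(n/\log m)}$. These results rest on upper and lower bounds for general channels whose ratio tends to one as $m\to\infty$.

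## 1 Introduction

In prediction with expert advice, a learner tries to do nearly as well as the best of $m\ge2$ experts over $n\ge1$ rounds. When losses are observed exactly and $n\ge\log m$, the minimax regret is of order $\sqrt{n\log m}$ [CBFH+97, CBL06]. Losses are often measured with error, however, and we would like to know what a given error distribution costs.

We use the model of Bhatt and Kostina [BK25]. An adversary fixes loss vectors $\ell_1,\dots,\ell_n\in[0,1]^m$. The rest of the model has two parts.

- **Channel:** after round $t$, the learner sees $y_{tj}\sim W(\cdot\mid\ell_{tj})$ for each expert $j$. These observations are independent, and $W$ is known. Under additive noise, $y_{tj}=\ell_{tj}+Z_{tj}$, where the $Z_{tj}$ are i.i.d. with density $f$.
- **Decision rule:** in round $t$, the learner chooses a distribution $p_t$ on the experts as a function of the earlier observations.

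The regret and the minimax regret are

$$\mathrm{Reg}(p,\ell^n)=\sum_{t=1}^n\langle \mathsf E p_t,\ell_t\rangle-\min_{j}\sum_{t=1}^n\ell_{tj},\qquad \mathrm{Reg}^*=\inf_p\sup_{\ell^n}\mathrm{Reg}(p,\ell^n).$$

The upper bound in [BK25] depends on the mean squared error of an unbiased loss estimator. Their lower bound is of order $\sqrt{n\log m/\eta}$, where $\eta$ is the strong data-processing constant of the channel with inputs restricted to $\{0,1\}$. For symmetric log-concave noise of variance $\sigma^2$ and large $n$, they deduce

$$\Omega\Big(\sqrt{(1+\sigma)n\log m}\Big)\le \mathrm{Reg}^*\le O\Big(\sqrt{(1+\sigma^2)n\log m}\Big).\tag{1}$$

Uniform noise attains the left side and Gaussian noise the right side. Thus the variance does not determine the regret. We identify the quantity that does.

## 2 Main results

Logarithms are natural. We write $D$ for relative entropy and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and use the standard inequalities $H^2\le D\le\chi^2$. Put

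$$r=\frac{\log m}{n},\qquad h_f^2=\int\Big(\sqrt{f(z)}-\sqrt{f(z-1)}\Big)^2dz.$$

The first result below is the main one.

- **Symmetric log-concave noise:** for every symmetric log-concave density $f$, every $n\ge1$ and every $m\ge2$,

$$\mathrm{Reg}^*=\Theta\left(\min\left\{n,\ \frac{\sqrt{n\log m}}{h_f}\right\}\right),\tag{2}$$

  with universal constants. Since $h_f^2/2\le\eta\le h_f^2$ [PW17, Theorem 21], the strong data-processing lower bound is achievable throughout this class.

  For example, let $f(z)\propto(1-|z|/\sigma)^\gamma$ on $[-\sigma,\sigma]$, with $\gamma$ fixed and $\sigma\ge2$. Direct integration shows that $h_f^{-2}$ has order $\sigma^{1+\gamma}$ for $0\le\gamma<1$, and order $\sigma^2/\log\sigma$ for $\gamma=1$. Every exponent between the two in (1) therefore occurs.

- **Gaussian and uniform noise:** fix the noise, and let $m\to\infty$ and $r\to0$. Then

$$\mathrm{Reg}^*\sim\sqrt{\left(2\sigma^2+\tfrac12\right)n\log m}\quad\text{for }Z\sim\mathcal N(0,\sigma^2),\tag{3}$$

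$$\mathrm{Reg}^*\sim\sqrt{\sigma n\log m}\quad\text{for }Z\sim\mathrm{Unif}[-\sigma,\sigma],\ \sigma\ge\tfrac12.\tag{4}$$

  The right sides are also upper bounds for all $n$ and $m$. The upper and lower bounds stated in [BK25] differ asymptotically by factors of $16$ and $8$, respectively.

- **Asymmetric log-concave noise:** let $Z=\sigma G+\tau S$, where $\sigma>0$, $\tau\ge0$, and $G,S$ are independent standard Gaussian and exponential variables. In the same limit,

$$\mathrm{Reg}^*\sim\sqrt{\left(2\sigma^2+2\tau^2+\tfrac12\right)n\log m}.\tag{5}$$

  For $\sigma=1$ and large $\tau$, this exceeds the expression in (2) by a factor $\Omega(\sqrt\tau)$. So symmetry cannot be dropped from (2).

- **Symmetric stable noise:** let $\mathsf Ee^{i\xi Z}=e^{-|\xi|^\alpha}$ with $0<\alpha<2$, and put $L=\log(1/r)$. For all $m\ge2$ and $n\ge C_\alpha\log m$,

$$\mathrm{Reg}^*=\Theta_\alpha\Big(\sqrt{n\log m}\Big)\times\begin{cases}1,&0<\alpha<1,\\ \sqrt{\log L},&\alpha=1,\\ (L/\log L)^{\frac{(\alpha-1)(2-\alpha)}{2\alpha}},&1<\alpha<2.\end{cases}\tag{6}$$

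  So log-concavity cannot be dropped from (2) either. The rate is not monotone in the weight of the tails: the hardest index is $\alpha=\sqrt2$.

We derive these statements from three general results.

**Theorems 1 and 3 (informal).** *The regret per round is the largest gap between the means of two loss distributions whose noisy versions are within relative entropy $r$. This holds within a factor of $24$ always, and within a factor $1+o(1)$ as $m\to\infty$.*

**Theorem 2 (informal).** *Under symmetric log-concave noise, loss distributions whose means differ by $\Delta$ produce observations at Hellinger distance $\Omega(h_f|\Delta|)$.*

Theorem 2 is the main technical step. It shows that an adversary gains only a constant factor from using non-binary losses.

## 3 Related work

Prediction of individual sequences from noisy observations was studied for binary channels in [WM01, RM19]. The closest work to ours is [BK24, BK25], whose model and hidden-expert ensemble we use. Hellinger separation also governs online classification with noisy labels [WGS23].

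Under a bound on the $p$-th moment alone, $1<p\le2$, the minimax rate is $n^{1/p}(\log m)^{1-1/p}$ [MEH25, SI26]. For stable noise this requires $p<\alpha$, so it exceeds (6) by a power of $n/\log m$ and does not apply when $\alpha\le1$. We use more information, namely the noise law and the range of the true losses.

Our problem is an instance of partial monitoring. Choosing the loss estimator through a minimax problem is the idea of exploration by optimisation [LS20, LG21]. Lattimore [Lat22] showed that an information ratio determines the exponent of $n$ in finite-action games, and [FRSS22] gives general bounds through a convexified complexity measure. Theorem 1 belongs to this line of work. Those general results do not resolve the constants and logarithmic factors in (2)–(6).

Moduli of continuity for linear functionals come from Donoho and Liu [DL91]. Their relation to estimators through convex duality is developed in [JN09, PW19]. Our treatment of stable noise follows the method of Polyanskiy and Wu [PW19], who combine this duality with complex analysis. Linear functionals in deconvolution are also studied in [Pen17].

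For a single unknown location, Hellinger two-point rates under symmetric log-concave noise are studied in [CV25, WG26]. The latter also uses a dyadic description of the Hellinger distance. Theorem 2 concerns arbitrary mixtures of locations, where cancellation between translates is the difficulty. To our knowledge, this inequality and the rates (6) are new.

## 4 Upper bounds

We assume that the output space is Polish and that $x\mapsto W(\cdot\mid x)$ is weakly continuous. Every additive noise channel has these properties. Write $Wg(x)=\int g(y)W(dy\mid x)$. For a probability measure $\mu$ on $[0,1]$, let $\bar\mu$ be its mean and $\mu W$ its output distribution.

**Definition 1.** *The modulus of the channel is*

$$\omega(s)=\sup\{\bar\nu-\bar\mu:\ D(\mu W\|\nu W)\le s\},\qquad s\ge0,$$

*where $\mu$ and $\nu$ range over probability measures on $[0,1]$.*

The function $\omega$ is nondecreasing and takes values in $[0,1]$. It is concave because $D$ is jointly convex. Our strategy is exponential weights with a fixed score function $g$:

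$$p^g_{tj}\propto\exp\Big(\sum_{i<t}g(y_{ij})\Big).$$

The score need not come from an unbiased estimator.

**Theorem 1.** *For all $n\ge1$ and $m\ge2$,*

$$\mathrm{Reg}^*\le\inf_g\sup_{\ell^n}\mathrm{Reg}(p^g,\ell^n)\le n\,\omega(r),$$

*where the infimum is over bounded continuous $g$.*

The next inequality bounds the modulus for symmetric log-concave noise.

**Theorem 2.** *There is a universal $c>0$ such that, for every symmetric log-concave density $f$ and all probability measures $\mu,\nu$ on $[0,1]$,*

$$H^2(\mu*f,\nu*f)\ge c\,h_f^2\,(\bar\nu-\bar\mu)^2.$$

The proofs are in Appendices A and B. For Theorem 2, we bound $h_f^2$ by a sum over dyadic slopes of $\log f$. At each relevant slope, the right tail of the output controls the Laplace transform of $\nu-\mu$ on a half-disc. By symmetry, the left tail controls it on the opposite half-disc. Subharmonicity then gives control at the centre, where the transform encodes $\bar\nu-\bar\mu$.

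### 4.1 Application of Theorems 1 and 2 to additive noise channels

**Symmetric log-concave noise.** Theorem 2 and $H^2\le D$ give $\omega(r)\le\min\{1,\sqrt{r/c}/h_f\}$. Theorem 1 now gives the upper bound in (2).

**Gaussian and Gaussian-plus-exponential noise.** Let $Z=\sigma G+\tau S$ and $v=\sigma^2+\tau^2+1/4$. Take $Y\sim\nu W$ and $\theta>0$. Hoeffding's lemma and the inequality $t-\log(1+t)\le t^2/2$ for $t\ge0$ give

$$\log\mathsf Ee^{-\theta(Y-\mathsf EY)}\le v\theta^2/2.$$

By the Donsker–Varadhan inequality, $\theta(\bar\nu-\bar\mu)\le D(\mu W\|\nu W)+v\theta^2/2$. Optimizing over $\theta$ gives $\omega(r)\le\sqrt{2vr}$. This proves the upper bounds in (3) and (5).

**Uniform noise.** Let $\sigma\ge1/2$. As in [BK25], divide the outputs into $\{y<1-\sigma\}$, $\{y>\sigma\}$ and the remainder. Under $\mu W$, the first two cells have probabilities $(1-\bar\mu)/(2\sigma)$ and $\bar\mu/(2\sigma)$. Write $d$ for binary relative entropy. Data processing and Pinsker's inequality give

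$$D(\mu W\|\nu W)\ge\frac{d(\bar\mu\|\bar\nu)}{2\sigma}\ge\frac{(\bar\nu-\bar\mu)^2}{\sigma}.\tag{7}$$

Hence $\omega(r)\le\sqrt{\sigma r}$, which proves the upper bound in (4).

**Stable noise.** Suppose that $|Wg(x)-x-\kappa|\le b$ and $W(g^2)(x)\le V$ on $[0,1]$, for some function $g$ and constant $\kappa$. For $P=\mu W$ and $Q=\nu W$, Cauchy–Schwarz gives

$$\Big|\int g\,d(P-Q)\Big|^2\le 2H^2(P,Q)\int g^2\,d(P+Q).\tag{8}$$

It follows that

$$\omega(r)\le2b+2\sqrt{Vr}.\tag{9}$$

With $b=0$, this gives a second-moment bound of the kind in [BK25], without their tail term. In Appendix D we construct estimators with $b\le\sqrt r$ that give the upper bounds in (6).

## 5 Lower bounds

The bound of Theorem 1 is tight for every channel.

**Theorem 3.** *There is a universal sequence $\delta_m=O\big((\log m)^{-1/3}\log\log m\big)$, as $m\to\infty$, such that for every channel, every $n\ge1$ and every $m\ge2$,*

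$$\mathrm{Reg}^*\ge\max\left\{\tfrac1{24},\,1-\delta_m\right\}n\,\omega(r).$$

The proof is in Appendix C. We now bound $\omega$ from below in each model.

**Symmetric log-concave noise.** This step works for any density. Take $\nu=\mathrm{Bern}(1/2)$ and $\mu=\mathrm{Bern}(1/2-\epsilon)$, as in [BK25]. Then

$$\chi^2(\mu W\|\nu W)=2\epsilon^2\int\frac{(f(z)-f(z-1))^2}{f(z)+f(z-1)}\,dz\le4\epsilon^2h_f^2.$$

Therefore

$$\omega(r)\ge\tfrac12\min\{1,\sqrt r/h_f\},\tag{10}$$

which completes the proof of (2).

**Uniform noise.** For the same binary inputs, the likelihood ratio is constant on each of the three cells. The first inequality in (7) is then an equality. Since $d(1/2-\epsilon\|1/2)\sim2\epsilon^2$, we get $\omega(r)\sim\sqrt{\sigma r}$ as $r\to0$. This proves (4).

**Gaussian and Gaussian-plus-exponential noise.** Let $\nu$ have a positive density on $[0,1]$, and put $Y=X+Z$ with $X\sim\nu$ independent of $Z$. For bounded $\phi$ with $\mathsf E\phi(X)=0$, define $A\phi=\mathsf E[\phi(X)\mid Y]$. For small $\epsilon$, the probability measure $\mu=(1-\epsilon\phi)\nu$ has output likelihood ratio $1-\epsilon A\phi$. Hence

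$$D(\mu W\|\nu W)=\tfrac12\epsilon^2\|A\phi\|_2^2+O(\epsilon^3),\qquad \bar\nu-\bar\mu=\epsilon\,\mathsf E[Y A\phi].$$

Whenever $A\phi\ne0$, it follows that

$$\liminf_{r\to0}\frac{\omega(r)}{\sqrt{2r}}\ge\frac{\mathsf E[YA\phi]}{\|A\phi\|_2}.\tag{11}$$

We claim that the functions $A\phi$ are dense in the mean-zero subspace of $L^2(\nu W)$. Suppose $g$ in that subspace is orthogonal to all of them. For almost every $x\in(0,1)$, the variable $g(x+Z)$ is then integrable with mean zero. Put $g_1(y)=\mathsf Eg(y+\tau S)$. The two-sided Laplace transform of $g_1(y)e^{-y^2/(2\sigma^2)}$ converges and vanishes on an interval, so $g_1=0$ almost everywhere. If $\tau=0$, this says $g=0$. If $\tau>0$, it says $\int_y^\infty g(t)e^{-t/\tau}dt=0$, and differentiating gives $g=0$. This proves the claim.

Letting $A\phi\to Y-\mathsf EY$ makes the right side of (11) tend to $(\operatorname{Var}X+\sigma^2+\tau^2)^{1/2}$. Since $\operatorname{Var}X$ can be arbitrarily close to $1/4$, (3) and (5) follow.

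To compare (5) with (2), set $\sigma=1$. The noise is log-concave, being a convolution of log-concave laws. As $\tau\to\infty$, we have $\tau\,\mathbb P(Z\le z)\to\mathsf E(z-G)_+$, which is strictly increasing in $z$. By data processing,

$$h_f^2\ge\Big(\sqrt{\mathbb P(Z\le0)}-\sqrt{\mathbb P(Z\le-1)}\Big)^2=\Omega(1/\tau).$$

The expression in (2) is thus $O(\sqrt{\tau n\log m})$, whereas the right side of (5) is at least $\tau\sqrt{2n\log m}$.

**Stable noise.** For $\alpha<1$, the lower bound in (6) follows from (10). For $\alpha\ge1$, the function $Wg$ is analytic. An estimator that is almost unbiased on $[0,1]$ must therefore track the identity on a long interval, which forces a large variance. Appendix E gives the proof.

## 6 Discussion

For symmetric log-concave noise, one Hellinger distance determines the regret at every horizon. Outside this class it need not, as (5) and (6) show, although the modulus $\omega$ still does.

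Our strategies use the noise law and the horizon, and their scores come from a minimax theorem. A closed-form score attaining (2) would be useful. We also leave open an explicit evaluation of $\omega$ for general asymmetric log-concave noise, and the cost of not knowing $f$.

## A Proof of Theorem 1

We use Fan's minimax theorem [Fan53] in the following form. Let a real function be concave and upper semicontinuous in a variable ranging over a compact convex set, and convex in a second variable ranging over a convex set. Then the maximum over the first variable and the infimum over the second can be interchanged.

Let $\lambda_0\ge0$ be a supergradient of $\omega$ at $r$. Fix $\epsilon>0$ and put $\lambda=\lambda_0+\epsilon$. For bounded continuous $g$, define

$$F(\mu,\nu;g)=\bar\nu-\bar\mu-\lambda\Big(\int Wg\,d\mu-\int W(e^g-1)\,d\nu\Big).$$

This function is convex in $g$. It is affine and weakly continuous in $(\mu,\nu)$, which ranges over a compact convex set. The variational formula $D(P\|Q)=\sup_g\{\int g\,dP-\int(e^g-1)dQ\}$ gives

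$$\inf_gF=\bar\nu-\bar\mu-\lambda D(\mu W\|\nu W)\le\sup_{s\ge0}\{\omega(s)-\lambda_0s\}=\omega(r)-\lambda_0r.$$

By the minimax theorem, a single $g$ satisfies $F\le\omega(r)-\lambda_0r+\epsilon$ for all $\mu,\nu$. Taking point masses, we get for all $x,x'\in[0,1]$

$$x-x'\le\lambda\big(Wg(x')-W(e^g-1)(x)\big)+\omega(r)-\lambda_0r+\epsilon.\tag{12}$$

Play $p=p^g$ and let $k$ be a best expert. Telescoping the logarithm of the total weight gives

$$\sum_tg(y_{tk})-\log m\le\sum_t\log\sum_jp_{tj}e^{g(y_{tj})}\le\sum_{t,j}p_{tj}\big(e^{g(y_{tj})}-1\big).$$

Since $p_t$ is independent of the observations in round $t$, taking expectations yields

$$\sum_{t,j}\mathsf E[p_{tj}]\big(Wg(\ell_{tk})-W(e^g-1)(\ell_{tj})\big)\le\log m.$$

Apply (12) with $x=\ell_{tj}$ and $x'=\ell_{tk}$, multiply by $\mathsf Ep_{tj}$, and sum. We obtain

$$\mathrm{Reg}(p^g,\ell^n)\le\lambda\log m+n\big(\omega(r)-\lambda_0r+\epsilon\big)=n\omega(r)+\epsilon(n+\log m).$$

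Let $\epsilon\to0$. ∎

## B Proof of Theorem 2

In this appendix $C$ denotes a universal constant that may change from line to line. Take the upper semicontinuous version of $f$, and translate $\mu,\nu$ to $[-1/2,1/2]$. Put

$$\Delta=\bar\nu-\bar\mu,\qquad w=(\nu-\mu)*f,\qquad H=H(\mu*f,\nu*f),\qquad \tilde f(y)=f\big((|y|-\tfrac12)_+\big).$$

We may assume $\Delta\ne0$. Both $\mu*f$ and $\nu*f$ are at most $\tilde f$. So $w$ vanishes where $\tilde f$ does, and

$$\int_{\tilde f>0}\frac{w^2}{\tilde f}\le4H^2.\tag{13}$$

Let $\sigma^2$ be the variance of $f$. Inequality (8) with $g(y)=y$ gives $\Delta^2\le(4\sigma^2+1)H^2$. A symmetric log-concave density satisfies the classical bound $\sigma^2\le1/(2f(0)^2)$; see [BK25, Appendix E]. Hence

$$\Delta^2\min\{1,f(0)^2\}\le3H^2.\tag{14}$$

**Step 1: a bound on $h_f$ in terms of slopes.** For $a>0$, let $z_a\ge0$ be the smallest maximizer of $f(z)e^{az}$, with $z_a=\infty$ if there is none. By log-concavity, $f(z)e^{az}$ is nondecreasing before $z_a$ and nonincreasing after it. Set $u(a)=f(z_a)$, where $f(\infty)=0$.

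The point $z_a$ is nondecreasing in $a$, so $u$ is nonincreasing. If $z_a<\infty$ and $0<b\le a$, then

$$f(z)e^{b(z-z_a)}\le u(b)e^{b(z_b-z_a)}\le u(b)\qquad(z\in\mathbb R).\tag{15}$$

When $z_a<\infty$ we also have $\frac12=\int_0^\infty f\le f(0)(z_a+1/a)$. Therefore

$$az_a\ge1\quad\text{whenever }a>4f(0).\tag{16}$$

For $0<a<1$, let $f_a(z)=f(\max\{z,z_a\})$, a nonincreasing function. We claim that

$$\big((1-a)f(z)-f(z+1)\big)_+\le f_a(z)-f_a(z+1).$$

If $z+1\le z_a$, the left side is zero because $1-a\le e^{-a}$. If $z\ge z_a$, the claim is immediate. In the remaining case it follows from $(1-a)f(z)\le f(z_a)$.

The right side has integral $u(a)$ over $z$. Moreover, for $A>B\ge0$,

$$\int_0^1\big((1-a)A-B\big)_+da=\frac{(A-B)^2}{2A}\ge\frac{(\sqrt A-\sqrt B)^2}{2}.$$

The reflection $z\mapsto-1-z$ interchanges $f(z)$ and $f(z+1)$. Integrating the claim over $z$ and $a$ thus gives

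$$h_f^2\le4\int_0^1u(a)\,da.\tag{17}$$

**Step 2: selecting scales.** This step adapts the frequency-envelope device of harmonic analysis. For $k\ge0$, put $a_k=2^{-k}$ and $b_k=a_ku(a_k)$. Then $b_k\le2^{-k}f(0)$ and $\int_0^1u\le\sum_kb_k$. Call $k$ *dominant* if $b_k>0$ and

$$b_l\le2^{|l-k|/2}b_k\quad\text{for all }l\ge0.$$

Given $l$ with $b_l>0$, choose $k$ to maximize $2^{-|k-l|/2}b_k$. This $k$ is dominant by the triangle inequality, and $b_l\le2^{-|k-l|/2}b_k$. Since $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$, the dominant indices carry at least one sixth of $\sum_lb_l$.

Let $\mathcal K$ be the set of dominant $k$ with $a_k>4f(0)$. The indices with $a_k\le4f(0)$ contribute at most $8f(0)^2$ to $\sum_kb_k$. Using (17) and $h_f^2\le2$, we get

$$h_f^2\le C\Big(\min\{1,f(0)^2\}+\sum_{k\in\mathcal K}b_k\Big).\tag{18}$$

Dominance has two consequences. First,

$$u(a_k)\ge\sqrt2\,u(a_l)\quad\text{for }l<k\text{ in }\mathcal K.\tag{19}$$

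Second, let $a=a_k$ with $k\in\mathcal K$, and let $0<s\le1$. Choose $l\ge k$ with $sa/2<a_l\le sa$. Then $u(sa)\le u(a_l)\le(a/a_l)^{3/2}u(a)\le3s^{-2}u(a)$. Since $u(a)>0$, the point $z_a$ is finite, and (15) gives

$$f(z)e^{sa(z-z_a)}\le3s^{-2}u(a)\qquad(z\in\mathbb R,\ 0<s\le1).\tag{20}$$

Fix such a $k$ and $a$ for Steps 3 and 4.

**Step 3: a lower bound for the transform of the noise.** Put $\varphi(t)=f(z_a+t/a)/u(a)$ and

$$N(\zeta)=\int\varphi(t)e^{\zeta t}dt=\frac a{u(a)}\int f(z)e^{a\zeta(z-z_a)}dz.$$

By (20), $N$ is analytic for $0<\operatorname{Re}\zeta<1$. Let $0<s\le1/4$. Apply (20) with parameter $s/2$ for $t<0$, and with parameter $1$ for $t>0$. On the strip $s\le\operatorname{Re}\zeta\le1-s$ this gives

$$|N(\zeta)|\le24s^{-3}+3s^{-1}\le B_s:=27s^{-3}.$$

By (16), $\varphi\ge1$ on $[-1,0]$, so $N(1/2)\ge1/2$.

Let $\varpi$ be the harmonic measure of this strip at the point $1/2$. Since $\log|N|$ is subharmonic and bounded above,

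$$\int\log\frac{B_s}{|N|}\,d\varpi\le\log\frac{B_s}{N(1/2)}\le\log(2B_s).$$

The integrand is at least $\log^-|N|:=\max\{0,-\log|N|\}$. On the line $\zeta=s+i\xi$, the density of $\varpi$ is $(2d\cosh(\pi\xi/d))^{-1}$, where $d=1-2s\in[1/2,1]$. For $|\xi|\le1/4$, this density is bounded below by a positive universal constant. Thus

$$\int_{-1/4}^{1/4}\log^-|N(s+i\xi)|\,d\xi\le C\log(1/s).$$

Write $\langle\cdot\rangle$ for the area average over the half-disc $\{|\zeta|<1/4,\ \operatorname{Re}\zeta>0\}$. Integrating over $s$ gives

$$\langle\log|N|\rangle\ge-C.\tag{21}$$

**Step 4: the estimate at one scale.** The function

$$\Phi(\lambda)=\int\frac{e^{\lambda x}-1}{\lambda}\,d(\nu-\mu)(x)$$

is entire, with $\Phi(0)=\Delta$. For $0<\operatorname{Re}\zeta<1$, define

$$F_\pm(\zeta)=\int w(y)e^{a\zeta(\pm y-z_a)}dy.$$

Because $f$ is even, the same factor $N$ occurs in both transforms:

$$F_\pm(\zeta)=\pm u(a)\,\zeta\,N(\zeta)\,\Phi(\pm a\zeta).$$

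The sub-mean-value inequality on the full disc gives

$$\big\langle\log|\Phi(a\zeta)\Phi(-a\zeta)|\big\rangle\ge2\log|\Delta|.$$

The averages of $\log|\zeta|$ and $\log\operatorname{Re}\zeta$ are finite universal constants. Together with (21), this yields

$$\Big\langle\log\big((\operatorname{Re}\zeta)^4|F_+F_-|\big)\Big\rangle\ge\log\big(u(a)^2\Delta^2\big)-C.$$

Apply Jensen's inequality and $2|F_+F_-|\le|F_+|^2+|F_-|^2$. Then use Plancherel's theorem on each vertical line, as in weighted Paley–Wiener theorems [LY90]:

$$\begin{aligned}u(a)^2\Delta^2&\le C\int_0^{1/4}s^4\int_{\mathbb R}\big(|F_+(s+i\xi)|^2+|F_-(s+i\xi)|^2\big)\,d\xi\,ds\\&\le\frac Ca\int w(y)^2\int_0^{1/4}s^4e^{2sa(|y|-z_a)}\,ds\,dy.\end{aligned}\tag{22}$$

For $y$ with $\tilde f(y)>0$, put $\rho=\rho_k(y)=\tilde f(y)/u(a)$ and $t=a(|y|-z_a)$. Since $a\le1$, applying (20) at $z=(|y|-1/2)_+$ gives $\rho e^{st}\le5s^{-2}$ for $0<s\le1$. For $s\le1/4$, use this bound at $4s$ and at $s$:

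$$\rho e^{2st}=\rho^{1/2}(\rho e^{4st})^{1/2}\le s^{-1}\rho^{1/2},\qquad \rho e^{2st}=\rho^{-1}(\rho e^{st})^2\le25s^{-4}\rho^{-1}.$$

Multiplying (22) by $a/u(a)$ therefore gives

$$b_k\Delta^2\le C\int_{\tilde f>0}\frac{w^2}{\tilde f}\,\min\{\rho_k^{1/2},\rho_k^{-1}\}.\tag{23}$$

**Step 5: summing the scales.** By (19), for fixed $y$, successive values $\rho_k(y)$ with $k\in\mathcal K$ decrease by a factor of at least $\sqrt2$. Hence $\sum_{k\in\mathcal K}\min\{\rho_k^{1/2},\rho_k^{-1}\}\le C$. Summing (23) and using (13) gives

$$\Delta^2\sum_{k\in\mathcal K}b_k\le CH^2.$$

With (14) and (18), this proves $h_f^2\Delta^2\le CH^2$. ∎

## C Proof of Theorem 3

Fix a strategy and measures $\mu,\nu$ with $\bar\nu\ge\bar\mu$. Put $P=\mu W$ and $Q=\nu W$. Choose an expert $J$ uniformly. Given $J$, draw its losses from $\mu$ and all other losses from $\nu$, independently. Sample $J_t$ from $p_t$. Comparing the learner with expert $J$ gives

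$$\sup_{\ell^n}\mathrm{Reg}(p,\ell^n)\ge(\bar\nu-\bar\mu)\sum_{t=1}^n\mathbb P(J_t\ne J).\tag{24}$$

Here $\mathbb P$ is the joint law of $J$, the observations and the $J_t$. Let $\mathbb Q$ be the corresponding law when all observations are i.i.d. from $Q$ and independent of $J$. Then $\mathbb Q(J_t=J)=1/m$ and $D(\mathbb P\|\mathbb Q)=nD(P\|Q)$.

**The constant $1/24$.** Suppose $D(P\|Q)\le r/6$. By data processing,

$$d\big(\mathbb P(J_t=J)\,\|\,1/m\big)\le\tfrac16\log m.$$

On the other hand, $d(3/4\|1/m)>\frac16\log m$. For $m=2$, the two sides are $0.130\ldots$ and $0.115\ldots$. For $m\ge3$, use $d(3/4\|1/m)\ge\frac34\log m-0.57$. Thus $\mathbb P(J_t=J)\le3/4$. By (24) and concavity,

$$\mathrm{Reg}^*\ge\tfrac14n\,\omega(r/6)\ge\tfrac1{24}n\,\omega(r).$$

**The constant $1-\delta_m$.** Now suppose $D(P\|Q)\le r$. Fix $0<\theta<1$ and replace $\nu$ by $(1-\theta)\nu+\theta\mu$. The gap between the means is multiplied by $1-\theta$. For the new $Q$,

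$$D(P\|Q)\le(1-\theta)r,\qquad \iota:=\log\frac{dP}{dQ}\le b:=\log\frac1\theta.$$

We have $x^2\le(2+b)(x-1+e^{-x})$ for all $x\le b$. For $x\le0$ this follows from Taylor's formula, and for $x\ge0$ from $e^{-x}\ge(2-x)/(2+x)$. Since $\mathsf E_Pe^{-\iota}\le1$, it follows that $\mathsf E_P\iota^2\le(2+b)r$.

Under $\mathbb P$, the variable $\Lambda=\log(d\mathbb P/d\mathbb Q)=\sum_t\iota(y_{tJ})$ therefore has mean at most $(1-\theta)\log m$ and variance at most $(2+b)\log m$. A change of measure and Chebyshev's inequality give

$$\mathbb P(J_t=J)\le\mathbb P\big(\Lambda>(1-\tfrac\theta2)\log m\big)+m^{-\theta/2}\le\frac{4(2+b)}{\theta^2\log m}+m^{-\theta/2}.$$

Substitute this in (24) and take the supremum over the original pair. The theorem follows with

$$\delta_m=\theta+\frac{4(2+\log(1/\theta))}{\theta^2\log m}+m^{-\theta/2},\qquad\theta=(1+\log m)^{-1/3}.\qquad∎$$

## D Upper bound for stable noise

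In this appendix and the next, positive constants may depend on $\alpha$, and $L=\log(1/r)$ is sufficiently large. We use the classical estimate $f(z)\asymp(1+|z|)^{-1-\alpha}$ [Zol86]. For $\alpha>1$, put $\beta=\alpha/(\alpha-1)$. By Theorems 1 and 3, (6) is equivalent to

$$\omega(r)\asymp\sqrt r\,T^{1-\alpha/2},\qquad T\asymp\begin{cases}1,&\alpha<1,\\ \log L,&\alpha=1,\\ (L/\log L)^{1/\beta},&\alpha>1.\end{cases}\tag{25}$$

**A smoothing kernel.** We choose a probability density $K$ whose Fourier transform satisfies

$$|\hat K(\xi)|+|\hat K'(\xi)|\le Ce^{-2|\xi|^\alpha}.\tag{26}$$

- For $\alpha<1$, take a compactly supported density with $\|K^{(j)}\|_\infty\le C^{j+1}(j!)^{1/\alpha}$ for all $j$ [Hör83, Theorem 1.3.5]. Repeated integration by parts bounds the left side of (26) by $Ce^{-c|\xi|^\alpha}$. A dilation gives (26).
- For $\alpha=1$, take $K(s)\propto e^{-\cosh(s/2)}$. Shifting the contour to $\operatorname{Im}s=\pm2$ gives (26).
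- For $\alpha>1$, there is a nonzero entire function with

$$|K(x+iy)|\le Ce^{-c|x|^\beta+C|y|^\beta}.\tag{27}$$

  This is the nontriviality of the Gelfand–Shilov space $S_{1/\beta}^{1/\alpha}$ [GS68, Chapter IV]. Replacing $K(z)$ by a multiple of $K(z)\overline{K(\bar z)}$ makes it a density on $\mathbb R$. Shifting the contour by a small multiple of $|\xi|^{\alpha-1}$ bounds the left side of (26) by $Ce^{-c|\xi|^\alpha}$. A dilation gives (26) and preserves the form of (27).

The function $\hat K(\xi)e^{|\xi|^\alpha}$ is absolutely continuous. Both it and its derivative lie in $L^p$ for some $p\in(1,2]$. By the Hausdorff–Young and Hölder inequalities, its inverse Fourier transform $K_1$ is integrable. The function $K_1$ is real, and $K_1*f=K$.

**A clipped estimator.** For $T\ge1$, let $\psi_T(y)=\max\{-T,\min\{y,T\}\}$ and

$$g_0=\psi_T*K_1-(\psi_T*K_1)(0).$$

Then $|g_0(y)|\le C\min\{|y|,T\}$, so $W(g_0^2)\le CT^{2-\alpha}$ on $[0,1]$. The bias $v(x)=Wg_0(x)-Wg_0(0)-x$ satisfies

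$$v(0)=0,\qquad v'(x)=-\int_{|s|>T}K(x-s)\,ds.\tag{28}$$

If $\alpha<1$, a sufficiently large constant $T$ gives $v=0$ on $[0,1]$. If $\alpha=1$, the choice $T=4\log L$ gives $|v|\le C\exp(-ce^{T/2})\le\sqrt r$ there. In both cases, (9) proves the upper bound in (25).

**A correction for $\alpha>1$.** By (27) and (28), $v$ extends to an entire function. There are constants $c_1>0$ and $0<c_2\le1/4$ such that, for large $T$,

$$|v(z)|\le e^{-c_1T^\beta}\quad\text{for }|z|\le2c_2T.$$

Substitute $z=-iT\log(1+\zeta)$, which lies in this disc when $|\zeta|\le c_2$. Cauchy's estimates give, for $x\in[0,1]$,

$$v(x)=\sum_{j\ge0}v_j(e^{ix/T}-1)^j,\qquad|v_j|\le c_2^{-j}e^{-c_1T^\beta}.$$

Truncate this series at $k=\lfloor\delta T^\beta\rfloor$. The result is a trigonometric polynomial $P(x)=\sum_{l=0}^kd_le^{ilx/T}$ with

$$\sum_l|d_l|\le2(2/c_2)^ke^{-c_1T^\beta},\qquad\sup_{[0,1]}|v-P|\le2(c_2T)^{-\delta T^\beta}.$$

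Define $g_1(y)=\operatorname{Re}\sum_ld_le^{(l/T)^\alpha}e^{ily/T}$, so that $Wg_1=\operatorname{Re}P$. Since $(k/T)^\alpha\le\delta^\alpha T^\beta$, a sufficiently small constant $\delta$ ensures $|g_1|\le2$.

Finally, take $T^\beta=(2\beta/\delta)L/\log L$. Then $|v-P|\le\sqrt r$ on $[0,1]$. Applying (9) to $g=g_0-g_1$ proves the upper bound in (25). ∎

## E Lower bound for stable noise

Let $1\le\alpha<2$ and put $B=1+\omega(r)/\sqrt r$.

**An almost unbiased estimator.** We first use the duality argument of [PW19]. Let $\nu$ be uniform on $[0,1]$ and let $q=\nu*f$, so that $q\asymp f$. Consider

$$\int_0^1\phi(x)\big(x+\kappa-Wg(x)\big)dx+\sqrt r\,\|g\|_{L^2(q)}.$$

Here $\phi$ ranges over the weak-* compact unit ball of $L^\infty[0,1]$, and $(g,\kappa)\in L^2(q)\times\mathbb R$.

The infimum over $(g,\kappa)$ is $-\infty$ unless $\int\phi=0$ and $\int(\phi*f)^2/q\le r$. When both conditions hold, the infimum is $\int x\phi(x)dx$. This is at most $\omega(r)$, because $\mu=(1-\phi)\nu$ is then a probability measure with $\chi^2(\mu W\|\nu W)\le r$. By the minimax theorem, there are $g$ and $\kappa$ with

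$$\int_0^1|Wg(x)-x-\kappa|\,dx\le B\sqrt r,\qquad\|g\|_{L^2(q)}\le B.\tag{29}$$

Set $u(x)=\int g(t)f(t-x)dt$ for real $x$. Since $f*f$ is a dilate of $f$, we have $f*f\le Cf$. Jensen's inequality gives

$$\int u^2f\le\int g^2\,(f*f)\le CB^2.\tag{30}$$

Together, (29) and (30) imply $|\kappa|\le CB$.

**Analytic continuation.** If $\alpha>1$, put $M(y)=Ce^{C|y|^\beta}$. If $\alpha=1$, put $M(y)=C$ and restrict to $|y|\le1/2$. The function $\xi\mapsto e^{\xi y-|\xi|^\alpha}$ has integral at most $M(y)$. Its distributional second derivative is a measure of total variation at most $M(y)$. For $\alpha>1$, these bounds follow from $\xi y\le|\xi|^\alpha/2+C|y|^\beta$ and the local integrability of $|\xi|^{\alpha-2}$.

Fourier inversion thus extends $f$ analytically, with $|f(x+iy)|\le M(y)/(1+x^2)$. By Cauchy–Schwarz and $\alpha<2$, the function $u$ extends analytically as well, and

$$|u(x+iy)|\le CBM(y)\left(\int\frac{(1+|t|)^{1+\alpha}}{(1+(t-x)^2)^2}\,dt\right)^{1/2}\le CB(1+|x|)^2M(y).$$

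Define $U(z)=\int_0^z(u(\zeta)-\zeta-\kappa)\,d\zeta$. By (29), $|U|\le Be^{-L/2}$ on $[0,1]$.

**Propagation of smallness.** For large $T$, we choose a domain $\Omega$ on which $|U|\le Be^A$ for some $A>0$. Let $\vartheta$ be the harmonic measure of $[0,1]$ in $\Omega\setminus[0,1]$. We also find a lower bound $\vartheta_0$ for $\vartheta$ at all points within distance $1/4$ of $[T,2T]$.

- For $\alpha>1$, take $\Omega=\{|z|<4T\}$ and $A=CT^\beta$. The Green function of $\mathbb C\setminus[0,1]$ with pole at infinity satisfies $\mathcal G(z)=\log(4|z|)+o(1)$ as $z\to\infty$. The maximum principle gives $\vartheta\ge1-\mathcal G/\min_{\partial\Omega}\mathcal G$. So we may take $\vartheta_0=c/\log T$.
- For $\alpha=1$, take $\Omega=\{|\operatorname{Re}z|<4T,\ |\operatorname{Im}z|<1/2\}$ and $A=C\log T$. Monotonicity in the domain gives $\vartheta(2)\ge c$. Harnack's inequality along $O(T)$ discs of radius $1/2$ centred on $[2,2T]$ gives $\vartheta_0=e^{-CT}$.

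At these points, the two-constants theorem gives

$$\log(|U|/B)\le A-\vartheta_0L/2.$$

Choose $T=(\delta L/\log L)^{1/\beta}$ if $\alpha>1$, and $T=\delta\log L$ if $\alpha=1$. For a sufficiently small constant $\delta$, the right side is nonpositive. Cauchy's estimate for $U'$ then gives $|u(x)-x-\kappa|\le4B$ on $[T,2T]$.

For every $\kappa$, we have $\int_T^{2T}(x+\kappa)^2dx\ge T^3/12$. Using the tail estimate for $f$ and (30), we conclude that

$$cT^{2-\alpha}\le\int_T^{2T}(x+\kappa)^2f(x)\,dx\le2\int u^2f+32B^2\le CB^2.$$

Since $T\to\infty$ as $L\to\infty$, this gives $\omega(r)=(B-1)\sqrt r\ge c\sqrt r\,T^{1-\alpha/2}$. This is the lower bound in (25), and it completes the proof of (6). ∎
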